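# Polynomial Degree Thresholds in High-Resolution Task-Based Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In task-based quantization with polynomial analog processing, each one-bit analog-to-digital converter (ADC) reports the sign of a polynomial of the stored measurements. Polynomials of unrestricted degree match an unconstrained vector quantizer. This work determines how large the degree must be. We consider squared error and a linear task whose conditional mean has fixed dimension $N$, a bounded density, and a finite moment of order greater than two. The number $k$ of one-bit conversions tends to infinity. It is shown that (i) degree $\delta$ gives an excess distortion of order $\max\{2^{-2k/N},(k\delta)^{-2}\}$, (ii) degree of order $2^{k/N}/k$ suffices to come within any fixed margin of Zador's formula for cubic cells, and (iii) for every sufficiently small $\epsilon>0$, the least degree that comes within a factor $1+\epsilon$ of the optimal vector quantizer is $\Theta((2^k/k)^{1/N})$. The two thresholds coincide when $N=1$ and otherwise differ by the factor $k^{1-1/N}$. The converse does not require knowledge of the optimal cell shape. For $N\ge2$, it also shows that linear combiners followed by envelope detector chains of any depth stay bounded away from the optimum.

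## I. Introduction

The power drawn by an ADC rises steeply with its resolution, which makes banks of one-bit ADCs attractive in wideband sensing and communication. What such a bank can convey depends on the analog circuit in front of it. In task-based quantization, this circuit and the digital decoder are designed together to estimate a task variable that is correlated with the measurements [2].

Earlier designs use linear combiners [2], [3]. Temprana Alonso, Shirani, Bernardo and Eldar [1], building on [4], [5], added polynomial operators, envelope detectors and delay elements. They showed that polynomials of unrestricted degree reproduce any vector quantizer, and attain the indirect distortion-rate function (iDRF) when the delay is also unrestricted [1, Thms. 1 and 2]. Since high degree is costly, they also studied bounded degree $\delta$, for a scalar measurement without delay. There, $k$ one-bit ADCs emulate a quantizer with about $\min\{2^k,k\delta\}$ levels [1, Thm. 3]. The restriction on the degree therefore stops mattering at $\delta\approx2^k/k$.

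This work asks when the restriction stops mattering in dimension $N\ge2$. That case arises for vector tasks, and as soon as one delay element is used. The scalar result suggests an answer by counting: $k$ polynomials produce $O((k\delta)^N)$ sign patterns, which is of order $2^k$ when $\delta$ is of order $2^{k/N}/k$. We show, for squared error and linear tasks at high resolution, that this count predicts the order of the distortion but not the point at which the optimum is reached. The counting threshold suffices for cubic cells. The full space-filling gain of vector quantization requires the larger degree $(2^k/k)^{1/N}$, and this order is also sufficient. To our knowledge, this second threshold has not been identified before.

The closest earlier results concern other restricted quantizers. Bucklew [6] studied the limitations of multidimensional companders. Agrell and Allen [7] improved product lattices by sliding their layers. Our converse extends the sliding idea to non-lattice quantizers, using the symmetric deformation argument of Pfister [8] and point insertion and deletion arguments like those of Gruber [9]. Its algebraic part is a form of Zhang's Bézout estimate [10] for Guth's directed volumes [11]. Our construction combines sign conditions through Newman's rational functions [12], as Beigel, Reingold and Spielman did [13].

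*Notation:* The Euclidean norm and Lebesgue measure are both written $|\cdot|$. The open ball is $B(x,\rho)$, and $B_\rho=B(0,\rho)$. The positive constants $C,c$ may change from line to line and never depend on $k$ or $\delta$.

## II. Problem Formulation

**Task and Measurement Vectors:** The pairs $(S(j),X(j))$ are independent and identically distributed with finite second moments. The task is linear, that is, $\mathbb E(S|X)=AX$. We assume that either $A$ is invertible or $(S,X)$ is jointly Gaussian.

**Analog Processing Functions:** Delay elements store a block of $\ell$ measurements, as in the proof of [1, Thm. 1]. The case $\ell=1$ is the memoryless system. Each ADC input is a real polynomial of degree at most $\delta$ in the stored block.

**ADC Module:** There are $n_q$ one-bit ADCs, so each block produces $k=\ell n_q$ bits. Thresholds are absorbed into the polynomials.

**Distortion Function:** Let $Y\in\mathbb R^N$ list $AX(1),\dots,AX(\ell)$. In the Gaussian case, we use orthonormal coordinates on the support of this vector. By orthogonality, the total squared error equals the unquantized minimum plus the *excess distortion* $\mathbb E|Y-\widehat Y|^2$.

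It is enough to consider polynomials of $Y$. This is clear when $A$ is invertible. In the Gaussian case, the block is an affine function of $Y$ and an independent vector. Fixing that vector at a favorable value increases neither the degrees nor the distortion. Thus the minimum excess distortion is

$$
D(k,\delta)\triangleq\inf_{\deg p_i\le\delta,\ g}\ \mathbb E\,\big|Y-g\big(\mathbb 1(p_1(Y)>0),\dots,\mathbb 1(p_k(Y)>0)\big)\big|^2 ,
$$

where the digital function $g:\{0,1\}^k\to\mathbb R^N$ is unrestricted.

**Standing Assumption:** The dimension $N$ is fixed. The law $\mu$ of $Y$ has a bounded density $f$, and $\mathbb E|Y|^{2+\eta}<\infty$ for some $\eta>0$. Constants may depend on $N$, $f$ and $\eta$.

**Benchmark:** Let $e(K)$ be the least mean squared error of an unconstrained $K$-point quantizer of $Y$, and let $D^*(k)=e(2^k)$. Zador's theorem [14, Thm. 6.2], which holds for every density with a finite moment of order greater than two, states that

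$$
\lim_{K\to\infty}K^{2/N}e(K)=NG_N\|f\|,\qquad \|f\|\triangleq\Big(\int f^{N/(N+2)}\Big)^{(N+2)/N}. \tag{1}
$$

The constant $G_N$ depends only on $N$. It is known that $G_1=1/12$, $G_2=5/(36\sqrt3)$ and $G_N\to1/(2\pi e)$ [15]. Cubic cells correspond to replacing $G_N$ by $1/12$. The value of $G_N$ for $N\ge3$ is not needed here.

**System Objective:** We seek the order, as $k\to\infty$, of

$$
\delta^*(k,\epsilon)\triangleq\min\{\delta:\ D(k,\delta)\le(1+\epsilon)D^*(k)\}.
$$

## III. An Illustrative Gaussian Example

Let $S$ be a standard Gaussian scalar observed in independent Gaussian noise, and let $\sigma^2$ be the variance of $\mathbb E(S|X)$. Then $N=\ell$, and the excess distortion of the iDRF is $\sigma^24^{-n_q}$ per sample. By (1), the optimal quantizer of blocklength $\ell$ exceeds this asymptotically by the factor

$$
2\pi G_\ell\,(1+2/\ell)^{1+\ell/2}. \tag{2}
$$

The following scenarios are instances of the theorems in Section IV, with $n_q\to\infty$.

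*Scenario 1. No Delay.* The factor (2) is $2.721$. Any fixed margin above it is reached with degree of order $2^{n_q}/n_q$.

*Scenario 2. One Delay Element and Square Cells.* For $\ell=2$, the same order of degree comes within any fixed margin of $2\pi/3\approx2.094$.

*Scenario 3. One Delay Element and Hexagonal Cells.* The optimal factor for $\ell=2$ is $2.015$. Coming within a small margin of it takes degree of order $2^{n_q}/\sqrt{n_q}$.

The intuition is as follows. Edges of a square grid join into long lines, and each line costs one unit of degree. In a honeycomb, every edge ends at a triple junction, where the zero set of some polynomial must turn a corner. A curve of degree $\delta$ has room for $O(\delta^2)$ corners, and there are about $4^{n_q}$ junctions. This suggests $n_q\delta^2\gtrsim4^{n_q}$.

*Scenario 4. Envelope Detectors.* Suppose that $\ell=2$ and each ADC is fed by a linear combiner followed by a chain of envelope detectors. Then the factor stays bounded away from $2.015$, however long the chains are.

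## IV. Fundamental Performance Limits

### A. The Order of the Distortion

**Theorem 1.** *Under the standing assumption, for all $k,\delta\ge1$,*

$$
c\max\{2^{-2k/N},(k\delta)^{-2}\}\le D(k,\delta)\le C\max\{2^{-2k/N},(k\delta)^{-2}\}.
$$

This is the counting argument made precise. It follows from Warren's bound on sign patterns and a scalar construction like that of [1], [4], applied to each coordinate. The proof is given in Appendix A.

### B. A Sufficient Degree

**Theorem 2.** *Under the standing assumption, let $r$ divide $N$ and let $\epsilon>0$. There is $C_\epsilon$ such that, for all large $k$,*

$$
\delta\ge C_\epsilon\,\frac{2^{k/N}}{k^{1/r}}\quad\Longrightarrow\quad D(k,\delta)\le\Big(\frac{G_r}{G_N}+\epsilon\Big)D^*(k).
$$

The choice $r=1$ gives cubic cells, and $r=N$ gives the optimum. The construction repeats a good $r$-dimensional quantizer periodically. In a fixed binary labeling, the finest bits would need degree of order $2^{k/N}$. We instead split the space into about $k$ regions and rotate the roles of the ADCs between them. Each ADC then oscillates rapidly in only a few regions, of width about $k^{-1/r}$. The complete proof is given in Appendix B.

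### C. A Necessary Degree

**Theorem 3.** *Under the standing assumption, let $N\ge2$. There is $c>0$ such that the following holds for all large $k$. Suppose that each of the $k$ ADC inputs is either*

*(a) a polynomial of $Y$, of some degree $\delta_i$, or*

*(b) an arbitrary Borel function of at most $N-1$ linear combinations of $Y$.*

*If the inputs of type (a) satisfy $\sum_i\delta_i^N\le c\,2^k$, then every decoder has excess distortion at least $(1+c)D^*(k)$.*

Type (b) includes a linear combiner followed by any scalar non-linearity, in particular by a chain of envelope detectors.

The proof magnifies the quantizer around a typical point. By Bézout's theorem, the region selected by each ADC there looks like a cylinder. If the quantizer were asymptotically optimal, one such cylinder would be a proper union of cells of a locally optimal Voronoi tessellation. Its contents could be slid along its axis at almost no cost, and redrawing the cell boundaries would then lower the distortion. The complete proof is given in Appendix C.

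### D. The Two Thresholds

**Corollary 1.** *Under the standing assumption, let $N\ge2$. There is $\epsilon_0>0$ such that, for fixed $\epsilon$ and $k\to\infty$,*

$$
\delta^*(k,\epsilon)=
\begin{cases}
\Theta\big((2^k/k)^{1/N}\big), & 0<\epsilon<\epsilon_0,\\[2pt]
\Theta\big(2^{k/N}/k\big), & \epsilon>\dfrac1{12G_N}-1.
\end{cases}
$$

*Proof.* For the first line, use Theorem 3 and Theorem 2 with $r=N$. For the second, use Theorem 1 with (1), and Theorem 2 with $r=1$. ∎

Theorems 2 and 3 together also show that $G_N<G_r$ for every proper divisor $r$ of $N$.

Finally, the factor (2) tends to one as $\ell\to\infty$. Hence, in the Gaussian example, for every $\epsilon>0$ there is a fixed $\ell$ such that degree $O(2^{n_q}n_q^{-1/\ell})$ brings the excess distortion within a factor $1+\epsilon$ of that of the iDRF for all large $n_q$. This is a quantitative form of [1, Thm. 1] for that example.

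## V. Numerical Evaluation

The table evaluates (2), and its analogue for cubic cells, in the Gaussian example. Entries are high-resolution limits of the excess distortion relative to that of the iDRF. They are computed from the formulas and are not simulations.

| Blocklength | Cubic cells, degree of order $2^{n_q}/n_q$ | Optimum, degree of order $2^{n_q}/n_q^{1/\ell}$ |
|---|---|---|
| $\ell=1$ | 4.35 dB | 4.35 dB |
| $\ell=2$ | 3.21 dB | 3.04 dB |
| $\ell\to\infty$, after $n_q\to\infty$ | 1.53 dB | 0 dB |

At the lower order of degree, delay already recovers all but 1.53 dB of the scalar loss.

## VI. Conclusions

The degree that a polynomial front end needs to approach the optimal vector quantizer was determined up to a constant factor, for squared error and linear tasks in fixed dimension at high resolution. For $N\ge2$, it exceeds the degree predicted by counting cells by the factor $k^{1-1/N}$.

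The exact loss between the two thresholds was not determined, and the constants are not claimed to be uniform in $N$. As in [1], the analog operators are ideal, with no limit on their dynamic range.

## Appendix A: Proof of Theorem 1

*Proof of Converse:* By Warren's theorem [16], $k\ge N$ non-zero polynomials of degree at most $\delta$ take at most $(4ek\delta/N)^N$ sign patterns outside their zero sets. The zero sets have probability zero. So, for every $k$, at most $K=\min\{2^k,C(k\delta)^N\}$ words have positive probability. Since $f$ is bounded, the balls of radius $cK^{-1/N}$ around the corresponding reproduction points have total probability at most $1/2$. The distortion is therefore at least $cK^{-2/N}$.

*Proof of Achievability:* The claim is trivial for $k<N$. Otherwise, give $b=\lfloor k/N\rfloor$ ADCs to each coordinate. Suppose that we have a list of $\Gamma$ distinct $b$-bit words along which each bit changes at most $\delta$ times. Then any $\Gamma$-level scalar quantizer can be realized by placing the roots of the $i$th polynomial at the thresholds where bit $i$ changes. By (1) for the marginals, the distortion is $O(\Gamma^{-2})$. It remains to find a list with $\Gamma\ge c\min\{2^b,b\delta\}$.

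For $\delta\le3$, use the $b+1$ words $1\cdots10\cdots0$. For $\delta\ge4$, let $t\le b$ be the largest positive integer with $2^t/t+2\le\delta$. By [17], there is a cyclic ordering of $\{0,1\}^t$ in which each bit changes at most $2^t/t+2$ times. Take $\lfloor b/t\rfloor$ disjoint groups of $t$ bits. Run each group in turn through this cycle, starting and ending at zero, while all other bits are zero. Deleting the zero words leaves $\Gamma=\lfloor b/t\rfloor(2^t-1)$ distinct words. If $t=b$, this is $2^b-1$. Otherwise, maximality gives $2^t/t\ge\delta/4$, so $\Gamma\ge b\delta/16$. ∎

## Appendix B: Proof of Theorem 2

A rational function is called *admissible* if its denominator is real and positive on the real domain. Its numerator may be complex. Its degree is the larger of the degrees of numerator and denominator, so degrees at most add under sums and products.

**Lemma 1.** *Let $I$ be an interval of length $s$, let $\omega\in\mathbb R$, and let $0<\xi<1/2$. There is an admissible $\varrho$ of degree $O(|\omega|s+\log^2(1/\xi))$ such that $|\varrho|\le1$ on $\mathbb R$ and*

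$$
|\varrho(y)-\mathbb 1_I(y)e^{\mathrm i\omega y}|\le\xi
$$

*whenever $y$ is at distance at least $\xi s$ from the endpoints of $I$.*

*Proof.* Normalize to $I=[-1,1]$. The function $u=(1-y^2)/(1+y^2)$ takes values in $[-1,1]$. At the points in question, $u\ge\xi$ inside $I$ and $u\le-\xi$ outside $I$. Define

$$
\Pi(u)=\prod_{j=0}^{\lceil\log_2(1/\xi)\rceil}(u+2^{-j})^{M},\qquad
\theta=\frac{\Pi(u)^2}{\Pi(u)^2+\Pi(-u)^2}\in[0,1].
$$

For $u\in[\xi,1]$, every ratio $|u-2^{-j}|/(u+2^{-j})$ is at most one, and one of them is at most $1/3$. So $M=O(\log(1/\xi))$ makes $|\theta-\mathbb 1_I|\le\xi/2$ at the required points.

A Taylor polynomial $P$ of degree $O(|\omega|+\log(1/\xi))$ is within $\xi/4$ of $e^{\mathrm i\omega y}$ on $I$. The map $z\mapsto2z/(1+|z|^2)$ is $2$-Lipschitz, has modulus at most one, and fixes the unit circle. Take $\varrho=\theta\cdot2P/(1+|P|^2)$. ∎

Fix a small $\epsilon>0$ and put $h=2^{-k/N}$. We may treat each residue class of $k$ modulo $N$ separately. Constants $C,c$ may now depend on $\epsilon$, but those in $O(\epsilon)$ do not. By (1), it suffices to achieve distortion $(1+O(\epsilon))NG_r\|f\|h^2$.

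*Step 1: A periodic pattern.* By (1) for the uniform law, for some integer $a$ there is a quantizer of $[0,1]^r$ with $2^{ra}$ points in the cube and mean squared error at most $(1+\epsilon)rG_r4^{-a}$. Write its $ra$ output bits as $\pm1$-valued functions. Approximate them in $L^2$ by non-zero real trigonometric polynomials $T_1,\dots,T_{ra}$ of period one. If the approximation is close enough, the signs of the $T_i$ define a quantizer with error at most $(1+2\epsilon)rG_r4^{-a}$.

*Step 2: Allocation of the words.* We choose boxes $\mathcal B_j$ with disjoint interiors, cubes $\mathcal Q_j\supseteq\mathcal B_j$ of side $s_j$, and integers $l_j\equiv k\pmod N$. The cost of a box is $\mu(\mathcal B_j)s_j^24^{l_j/N}$.

The shell $2^t<|y|_\infty\le2^{t+1}$ consists of $4^N-2^N$ cubes of side $2^t$ and has probability $O(2^{-(2+\eta)t})$. Use these cubes as both $\mathcal B_j$ and $\mathcal Q_j$, with $\eta Nt/4\le l_j<\eta Nt/4+N$. The shell has cost $O(2^{-\eta t/2})$. Fix $t_0$ so large that the shells with $t\ge t_0$ have total cost at most $\epsilon4^{-a}$ and satisfy $\sum2^{-l_j}\le\epsilon$. Keep only the shells with $t_0\le t\le t_1\triangleq\lfloor3k/(\eta N)\rfloor$.

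Split the core $[-2^{t_0},2^{t_0}]^N$ into small congruent cubes $\mathcal U$, and discard those of probability zero. Put

$$
\alpha_{\mathcal U}=\mu(\mathcal U)^{N/(N+2)}|\mathcal U|^{2/(N+2)},\qquad \alpha=\sum\alpha_{\mathcal U},\qquad \lambda_{\mathcal U}=(1-3\epsilon)\alpha_{\mathcal U}/\alpha .
$$

The averages of $f$ over the cubes converge to $f$ in $L^1$ on the core. Hence $\alpha\le(1+\epsilon)\int f^{N/(N+2)}$ for a fine enough partition.

Fix a large $l\equiv k\pmod N$. Cover each $\mathcal U$ by a grid of at most $(1+\epsilon)\lambda_{\mathcal U}2^l$ cubes $\mathcal Q_j$ of volume $2^{-l}|\mathcal U|/\lambda_{\mathcal U}$. Set $\mathcal B_j=\mathcal Q_j\cap\mathcal U$ and $l_j=l$. The core boxes do not depend on $k$, and their total cost is

$$
\sum_{\mathcal U}\mu(\mathcal U)\big(|\mathcal U|/\lambda_{\mathcal U}\big)^{2/N}=(1-3\epsilon)^{-2/N}\alpha^{1+2/N}\le(1+O(\epsilon))\|f\|. \tag{3}
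$$

Altogether there are $O(k)$ boxes, with $\sum2^{-l_j}<1$ and $\sum2^{-l_j/N}\le C$. For large $k$, the integers $b_j=(k-l_j)/N$ are at least $k/(5N)$.

*Step 3: The labels.* By Kraft's inequality, choose prefix-free words of lengths $l_j$. On $\mathcal B_j$, the first $l_j$ ADCs output the $j$th word. Normalize $\mathcal Q_j$ to the unit cube, write $b=b_j$, and split the coordinates into $N/r$ groups of size $r$. A group $z\in[0,1]^r$ is given $rb$ ADCs, which output the signs of

$$
\sin(2^i\pi z_\nu)\quad(1\le i\le b-a,\ 1\le\nu\le r),\qquad T_i(2^{b-a}z)\quad(1\le i\le ra). \tag{4}
$$

The sines give the first $b-a$ binary digits of each coordinate. The remaining signs apply the quantizer of Step 1 inside the resulting subcube. Unused words are decoded to zero.

The squared error on $\mathcal B_j$ is $s_j^24^{l_j/N}h^24^a$ times a rescaled copy of a fixed periodic function. That function is at most $N$ and has mean at most $(1+2\epsilon)NG_r4^{-a}$. On each core box its period tends to zero, so its integral against $f$ converges to its mean times $\mu(\mathcal B_j)$. By (3), the core contributes at most $(1+O(\epsilon))NG_r\|f\|h^2$. The shells contribute at most $N\epsilon h^2$.

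All reproduction points have norm $O(2^{t_1})$. Whatever the ADCs output beyond the last shell, that region therefore contributes at most

$$
C\,\mathbb E\big(|Y|^2;\,|Y|_\infty>2^{t_1+1}\big)\le C2^{-\eta t_1}=o(h^2).
$$

We now decide which ADC outputs which sign in (4). Let $d=\lceil(\log_2b)/r\rceil$. The first $d$ digits of each coordinate go to fixed ADCs. They identify one of $2^{rd}<2^rb$ subcubes, which we number by $v$. In subcube $v$, assign the other $r(b-d)$ signs to the other $r(b-d)$ ADCs with a cyclic shift by $v$. The decoder reads $v$ and undoes the shift, so the distortion is unchanged. For large $k$, each ADC receives each of these signs in at most $2^{r+1}$ subcubes.

*Step 4: The polynomials.* On the boxes, each ADC must now output the sign of a function

$$
F=\sum_\beta\mathbb 1_{\mathcal R_\beta}F_\beta .
$$

The sum has $O(k^2)$ terms and the $\mathcal R_\beta$ are disjoint boxes. Each $F_\beta$ is $\pm1$ or one of the functions (4), and hence is a combination of $O(1)$ exponentials $e^{\mathrm i\omega\cdot y}$ with bounded coefficients.

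Define the size of such an exponential on $\mathcal R_\beta$ as $\sum_\nu|\omega_\nu|\cdot(\text{side }\nu\text{ of }\mathcal R_\beta)$. A digit $i\le d$ has size $O(k)$. On one subcube, a digit $i>d$ has size $O(2^{i-d})$, and each $T_i$ has size $O(2^{b-d})$. Since each shifted sign is received $O(1)$ times, the total size for one ADC is at most

$$
C\sum_j\big(2^{b_j}b_j^{-1/r}+k\big)\le C\,2^{k/N}k^{-1/r}.
$$

Apply Lemma 1 to each coordinate of each exponential, with $\xi=2^{-Mk}$ for a constant $M$. Multiply, sum, and take the real part. This gives a real rational function $p/q$ with $q>0$ and

$$
\deg p\le C\,2^{k/N}k^{-1/r}+O(M^2k^4).
$$

It is within $Ck^2\xi$ of $F$, except in thin slabs around the faces of the $\mathcal R_\beta$. We feed $p$ to the ADC.

The sign of $p$ can be wrong on the boxes only in those slabs, or where $|F_\beta|\le Ck^2\xi$. A fixed non-zero trigonometric polynomial has modulus at most $t$ on at most a fraction $Ct^c$ of its period cube. So the set where some ADC errs has volume at most $2^{Ck}\xi^c$, with $C,c$ independent of $M$. The density is bounded, and the squared error on the boxes is $O(4^{t_1})$. For a large enough constant $M$, this set contributes $o(h^2)$. ∎

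## Appendix C: Proof of Theorem 3

For a Borel set $\mathcal E$, a ball $B$ and a unit vector $u$, define

$$
V_u(\mathcal E,B)=\sup\Big\{\int_{\mathcal E}\partial_u\varphi:\ \varphi\in C_c^1(B),\ |\varphi|\le1\Big\},\qquad w(\mathcal E,B)=\inf_{|u|=1}V_u(\mathcal E,B).
$$

As a supremum of continuous functions, $V_u$ is jointly lower semicontinuous in $u$, in the center of $B$, and in $\mathbb 1_{\mathcal E}\in L^1_{\rm loc}$. In particular, $w$ is a measurable function of the center. The region selected by an input of type (b) is invariant along some direction, so it has $w=0$.

### A. Polynomial Regions

**Lemma 2.** *If $\mathcal E=\{p>0\}$ and $\deg p\le\delta$, then for every $\rho>0$,*

$$
\int_{\mathbb R^N}w(\mathcal E,B(x,\rho))^N\,dx\le|B_\rho|^N\delta^N .
$$

*Proof.* Assume that $p$ is non-constant, and let $\tilde p$ be its square-free part. Let $\mathcal Z$ be the set of real zeros of $\tilde p$ at which $\nabla\tilde p\ne0$. Write $n$ for its unit normal and $\varsigma$ for its surface measure. The other zeros form a set of dimension at most $N-2$. Thus, on almost every line parallel to $u$, the function $\mathbb 1_{\mathcal E}$ changes only at points of $\mathcal Z$. Counting these points with the area formula gives

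$$
w(\mathcal E,B)\le V_u(\mathcal E,B)\le\int_{\mathcal Z\cap B}|\langle n,u\rangle|\,d\varsigma\qquad\text{for every unit }u.
$$

The quantity $|\det(n_1,\dots,n_N)|$ is the product of the distances from $n_j$ to the span of $n_1,\dots,n_{j-1}$. Each distance is at least $|\langle n_j,u_j\rangle|$ for a unit vector $u_j$ orthogonal to that span. Integrating in the order $j=N,\dots,1$ yields

$$
w(\mathcal E,B)^N\le\int_{(\mathcal Z\cap B)^N}|\det(n(z_1),\dots,n(z_N))|\,d\varsigma^N .
$$

The integrand is the Jacobian of the map $(x,z_1,\dots,z_N)\mapsto(z_1-x,\dots,z_N-x)$ from $\mathbb R^N\times\mathcal Z^N$ to $(\mathbb R^N)^N$. A preimage of $(v_1,\dots,v_N)$ with non-zero Jacobian is a non-degenerate solution $x$ of

$$
\tilde p(x+v_1)=\dots=\tilde p(x+v_N)=0 .
$$

By Bézout's theorem, there are at most $\delta^N$ such solutions. Take $B=B(x,\rho)$, integrate over $x$, and apply the area formula with target $(B_\rho)^N$. ∎

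### B. Locally Optimal Tessellations Contain No Cylinder

Call $\mathcal C\subset\mathbb R^N$ a *ground state* if it has the following two properties.

- For some $r_0>0$ and $R\ge1$, its points are at least $2r_0$ apart, and every point of $\mathbb R^N$ is within distance $R$ of $\mathcal C$.
- Whenever $\mathcal C'$ is obtained by moving finitely many points of $\mathcal C$,

$$
\int\big(\operatorname{dist}(y,\mathcal C')^2-\operatorname{dist}(y,\mathcal C)^2\big)\,dy\ge0. \tag{5}
$$

The integrand in (5) has compact support. Each closed Voronoi cell $\mathcal V_c$ contains $B(c,r_0)$ and lies within distance $R$ of $c$.

**Lemma 3.** *In a ground state, no union of Voronoi cells other than $\emptyset$ and $\mathbb R^N$ is invariant under all translations along a line.*

*Proof.* Suppose that $\mathcal C$ splits into non-empty sets $\mathcal C_1,\mathcal C_2$, and that the union $\mathcal A_1$ of the cells of $\mathcal C_1$ is invariant along a unit vector $u$. Then the union $\mathcal A_2$ of the other cells and the interface $\Sigma=\mathcal A_1\cap\mathcal A_2$ are also invariant. Put $\phi=\operatorname{dist}(\cdot,\mathcal C)^2$ and $\phi_j=\operatorname{dist}(\cdot,\mathcal C_j)^2$, so that $\phi_j=\phi$ on $\mathcal A_j$. Constants in this proof depend only on $N,r_0,R$.

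*The gain at the interface.* A unit segment meets at most $n_0$ cells, for a constant $n_0$. Let $t=1/(2n_0)$ and

$$
\psi(y)=\phi_1(y-tu)-\phi_2(y).
$$

If $\mathcal C_1$ is translated by $tu$, then reassigning points across $\Sigma$ saves $\psi^+$ on $\mathcal A_1$ and $\psi^-$ on $\mathcal A_2$. We claim that there is a constant $\gamma>0$ with

$$
\int_{B(z,2)}\big(\psi^+\mathbb 1_{\mathcal A_1}+\psi^-\mathbb 1_{\mathcal A_2}\big)\ge\gamma\qquad\text{for all }z\in\Sigma. \tag{6}
$$

The segment from $z$ to $z+u$ lies in $\Sigma$. By convexity of the cells, it has a subsegment of length $2t$ in a single cell $\mathcal V_c$. On the second half of that subsegment,

$$
\psi(y)=\phi(y-tu)-\phi(y)=t^2-2t\langle y-c,u\rangle .
$$

This varies by $2t^2$, so $|\psi(y_0)|\ge t^2$ at some point $y_0$ of the segment.

The function $\psi$ is $4(R+1)$-Lipschitz on $B(y_0,1)$. On the ball of radius $t^2/(8(R+1))$ around $y_0$, it therefore has constant sign and modulus at least $t^2/2$. Each $\mathcal A_j$ contains the convex hull of $y_0$ and a ball of radius $r_0$ centered within distance $R$ of $y_0$. So each $\mathcal A_j$ occupies at least a fixed volume of the small ball. This proves (6).

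*The cost of a localized slide.* For large $L$, choose a smooth $\chi$ supported in $B_{3L}$, equal to one on $B_{2L}$, with $|\nabla\chi|\le2/L$. The diffeomorphisms

$$
\Phi_\pm(y)=y\pm t\chi(y)u
$$

preserve every line parallel to $u$, and hence preserve $\mathcal A_1$. Let $\mathcal C^\pm=\Phi_\pm(\mathcal C_1)\cup\mathcal C_2$. Quantize $\Phi_\pm(\mathcal V_c)$ to $\Phi_\pm(c)$ for $c\in\mathcal C_1$, and leave the cells of $\mathcal C_2$ unchanged. Call the resulting squared errors $\phi^\pm$. A moved cell has total error

$$
\int_{\mathcal V_c}\big|y-c\pm t(\chi(y)-\chi(c))u\big|^2\,\big(1\pm t\,\partial_u\chi(y)\big)\,dy .
$$

When the two signs are added, the first-order terms cancel. Only cells that meet $B_{3L}$ change, so

$$
\int(\phi^++\phi^--2\phi)\le CL^{-2}|\mathcal A_1\cap B_{4L}|. \tag{7}
$$

*Comparison.* Everywhere, $\operatorname{dist}(\cdot,\mathcal C^\pm)^2\le\phi^\pm$. On $B(z,2)$ with $z\in\Sigma\cap B_L$, all relevant points of $\mathcal C_1$ have been translated by exactly $tu$ under $\Phi_+$. There, $\phi^+-\operatorname{dist}(\cdot,\mathcal C^+)^2$ is at least the integrand in (6).

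Let $\nu(L)$ be the size of a maximal $4$-separated subset of $\Sigma\cap B_L$. Applying (5) to both $\mathcal C^+$ and $\mathcal C^-$, and using (6) and (7), gives

$$
\gamma\,\nu(L)\le CL^{-2}|\mathcal A_1\cap B_{4L}|.
$$

The same holds with $\mathcal A_2$ in place of $\mathcal A_1$. Hence $\nu(L)\le CL^{-2}v(4L)$, where $v(L)=\min_j|\mathcal A_j\cap B_L|$.

A ball of radius $4$ meets boundedly many cells, so $\Sigma\cap B_L$ has area at most $C\nu(L)$. The relative isoperimetric inequality in a ball gives $v(L)^{(N-1)/N}\le C\nu(L)$. Since $v(L)^{1/N}\le CL$, we obtain

$$
v(L)\le CL\,\nu(L)\le CL^{-1}v(4L).
$$

For all large $L$, it follows that $v(4L)\ge4^{N+1}v(L)>0$. Iterating contradicts $v(L)\le|B_L|$. ∎

### C. Completion of the Proof

Suppose that the theorem fails. Along a sequence $k\to\infty$, there are then systems with $\sum_i\delta_i^N=o(2^k)$ and distortion $(1+o(1))D^*(k)$. We pass to subsequences freely.

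Put $h=2^{-k/N}$, and let $\mathcal E_i$ be the region where ADC $i$ outputs one. Perturb the decoder, at cost $o(h^2)$, so that its $2^k$ reproduction points are distinct. Each reproduction point then determines its word. Let $\mathcal C$ be the set of these points, let $q$ be the quantizer map, and let $q^*$ be a nearest-neighbor map onto $\mathcal C$.

*Step 1: Local near-optimality.* Let $Z=NG_N\|f\|$ and $\tau=2Z/N$. For a finite set $\mathcal C'$ and a map $q'$ into it, define

$$
J(\mathcal C',q')=\mathbb E|Y-q'(Y)|^2+\tau h^{N+2}\,\#\mathcal C' .
$$

The function $Zs^{-2/N}+\tau s$ is minimized at $s=1$. By (1), $\inf J=(Z+\tau+o(1))h^2$. So both $(\mathcal C,q)$ and $(\mathcal C,q^*)$ are within $o(h^2)$ of the infimum. In particular,

$$
\kappa(x)\triangleq|x-q(x)|^2-|x-q^*(x)|^2\ge0\qquad\text{satisfies}\qquad\int\kappa\,d\mu=o(h^2).
$$

Call $(\mathcal C',q')$ a *modification in a ball $B$* if $\mathcal C'\setminus B=\mathcal C\setminus B$, and both $x$ and $q'(x)$ lie in $B$ whenever $q'(x)\ne q^*(x)$. Let $\Delta(B)\ge0$ be the supremum of $J(\mathcal C,q^*)-J(\mathcal C',q')$ over such modifications. It increases with $B$. Modifications in disjoint balls can be made simultaneously, and their effects on $J$ add. Hence $\sum_j\Delta(B_j)=o(h^2)$, uniformly over families of disjoint balls.

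Let $[x]$ be the point of $h\mathbb Z^N$ nearest to $x$. For each integer $L$, the following three functions of $x$ have Lebesgue integrals tending to zero:

$$
\frac{\Delta(B([x],Lh))}{h^{N+2}},\qquad
\frac1{h^{N+2}}\int_{B(x,Lh)}\kappa\,d\mu,\qquad
\sum_i\Big(\frac{w(\mathcal E_i,B(x,Lh))}{h^{N-1}}\Big)^N .
$$

For the first, split the balls centered on $h\mathbb Z^N$ into $(2L)^N$ families of disjoint balls. For the second, use Fubini's theorem. For the third, Lemma 2 bounds the integral by $|B_L|^N2^{-k}\sum_i\delta_i^N$.

Along a subsequence, all three tend to zero for almost every $x$ and every $L$. Fix such a point $x_0$ that is also a Lebesgue point of $f$, with $f_0=f(x_0)>0$.

Change coordinates to $y=(x-x_0)/h$, and divide $J$ by $h^{N+2}$. Write $\mathcal C_k,q_k,q_k^*,\kappa_k$ for the rescaled objects, and let $f_k(y)=f(x_0+hy)$. The cost becomes $\int|y-q'(y)|^2f_k\,dy+\tau\,\#\mathcal C'$. In every fixed ball $B$:

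1. $f_k\to f_0$ in $L^1(B)$, and the $f_k$ are uniformly bounded.
2. No modification in $B$ lowers the cost by more than $o(1)$.
3. $\int_B\kappa_kf_k\to0$.
4. $\max_iw(\mathcal E_i,B)\to0$ for the rescaled regions.

*Step 2: The limit is a ground state.* If a point of a fixed ball is farther than $R$ from $\mathcal C_k$, add it to $\mathcal C_k$ and assign its unit ball to it. This saves at least

$$
\big((R-1)^2-1\big)f_0|B_1|-\tau-o(1),
$$

which contradicts property 2 for a large constant $R$. So in every fixed ball, for large $k$, each point is within distance $R$ of $\mathcal C_k$. By convexity, the Voronoi cell of each codeword in a fixed ball then also lies within distance $R$ of that codeword.

If two such codewords are at distance $s\le1$, delete one and give its cell to the other. This saves $\tau$ and costs at most $s(2R+1)\|f\|_\infty|B_R|$. By property 2, $s\ge2r_0$ for large $k$, where $r_0>0$ does not depend on the ball.

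Along a subsequence, $\mathcal C_k$ therefore converges locally to a $2r_0$-separated set $\mathcal C_\infty$ with covering radius at most $R$. Each $c\in\mathcal C_\infty$ is the limit of points $c_k\in\mathcal C_k$, which are unique for large $k$.

Now move finitely many points of $\mathcal C_\infty$ to new positions, and move the corresponding points of $\mathcal C_k$ to the same positions. Use a nearest-neighbor map that agrees with $q_k^*$ wherever possible. The map changes only in the removed cells, or at points strictly closer to a new codeword than to $\mathcal C_k$. For each new codeword, the latter set is empty or is a convex set containing it, so it is bounded by the covering property. This is therefore a modification in a fixed ball.

The change in cost is at most $f_0$ times the left side of (5), plus $o(1)$. By property 2, (5) holds. Thus $\mathcal C_\infty$ is a ground state.

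*Step 3: One ADC selects a cylinder.* Let $\mathcal K$ be a compact subset of the interior of a cell $\mathcal V_c$ of $\mathcal C_\infty$. For large $k$, using any codeword other than $c_k$ at a point of $\mathcal K$ makes $\kappa_k$ at least a positive constant. By properties 1 and 3, $q_k=c_k$ on $\mathcal K$ outside a set of vanishing measure. On that part of $\mathcal K$, the ADCs output the word of $c_k$.

Fix distinct $c,c'\in\mathcal C_\infty$. Choose an ADC $i_k$ at which the words of $c_k$ and $c_k'$ differ. By a diagonal argument, we may assume that bit $i_k$ of the word attached to each point of $\mathcal C_\infty$ is eventually constant. Then

$$
\mathbb 1_{\mathcal E_{i_k}}\to\mathbb 1_{\mathcal A}\quad\text{in }L^1_{\rm loc},
$$

where $\mathcal A$ is a union of cells that contains exactly one of $\mathcal V_c$ and $\mathcal V_{c'}$.

By property 4, there are radii $L_k\to\infty$ and unit vectors $u_k$ with $V_{u_k}(\mathcal E_{i_k},B_{L_k})\to0$. Along a subsequence, $u_k\to u$. Lower semicontinuity gives $V_u(\mathcal A,B_L)=0$ for every $L$, so $\partial_u\mathbb 1_{\mathcal A}=0$ as a distribution.

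Each translate of $\mathcal A$ along $u$ therefore differs from $\mathcal A$ by a null set. Both sets are the closures of their interiors, so they are equal. This contradicts Lemma 3 and completes the proof. ∎
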